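# Limits of Posterior Model Consistency When the True Model Is Infinite Dimensional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreno, Girón and Casella (2015) studied posterior model consistency in normal regression with a fixed true model of finite dimension, and left the infinite dimensional case open. We take the coefficients to be a fixed square-summable sequence, whose first $k$ terms enter the model. We ask only for *local* consistency: the posterior inclusion probability of each fixed regressor should tend to the correct value.

Even this can be impossible. We give one nearly orthogonal design and one coefficient sequence for which local consistency fails for every mixture of $g$-priors combined with every exchangeable model prior, whenever $(\log n)^3\le k\le n-3$. Ordinary $t$-tests succeed on the same data.

For the six procedures of Moreno, Girón and Casella we locate the boundary. Suppose that the design is stationary, with spectral density bounded away from zero and infinity, and that $k\to\infty$ with $k=O(n^b)$, $b<1/3$. Then they are locally consistent for all coefficient sequences if and only if the autocorrelations are absolutely summable. Finally, for any $b<1$, a nonexchangeable model prior restores local consistency on all designs with eigenvalues bounded away from zero and infinity.

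## 1. Introduction

In genomic and other large regression problems, a few important effects often come with a long tail of small ones. The true model then grows with the number $k$ of potential regressors, and its smallest coefficients cannot be told from zero. No method can recover such a model exactly. One may still hope that the posterior decides correctly about any given regressor. We ask whether it does.

Moreno, Girón and Casella (2015), hereafter MGC, combined three Bayes factors with two model priors. For a fixed true model of finite dimension and $k=O(n^b)$, they reported posterior model consistency when $b<1/2$ for the Bernoulli prior, and when $b\le1$ for the hierarchical uniform prior. They recommended the latter, together with the intrinsic priors, and posed the infinite dimensional case as an open problem.

Other consistency results let the true dimension grow but bound the nonzero coefficients from below. Examples are Shang and Clayton (2011), Johnson and Rossell (2012) and Yang and Womack (2019), who reach dimension $n/\log n$. Rossell (2022) gives rates in terms of the separation between models. Yang, Wainwright and Jordan (2016) admit small coefficients whose total contribution to the mean has squared norm $O(\log k)$. Castillo, Schmidt-Hieber and van der Vaart (2015) show, for sparse priors, that large coefficients are found and that strict supersets of the true model are discarded. They note that models which miss some true regressors and add false ones are not ruled out. Those models are our subject.

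The mechanism is a familiar one. A selected model omits many weak regressors, and an irrelevant regressor correlated with them can stand in for their sum. This effect biases estimates after selection or shrinkage (Belloni, Chernozhukov and Hansen, 2014; Hahn et al., 2018), and geneticists call it synthetic association (Dickson et al., 2010). Conditions on absolute row sums also govern false selections by the lasso (Zhao and Yu, 2006). To our knowledge, neither a lower bound that holds simultaneously for all exchangeable model priors nor a sharp design condition for consistency of the inclusion probabilities has been given in this setting.

### 1.1 Notation

Fix $\beta_0$, $\sigma>0$ and $\beta=(\beta_1,\beta_2,\dots)\in\ell^2$. We observe
$$
y=\beta_0\mathbf 1_n+\sum_{i=1}^k\beta_ix_i+\sigma\xi,\qquad \xi\sim N_n(0,I),
$$
where $k=k_n\to\infty$. The columns $x_i$ of $X$ are centered and may depend on $n$, and $G=X'X/n$ is nonsingular.

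A model is a subset $M$ of $[k]=\{1,\dots,k\}$, with the intercept always included. The true model is $M_t=\{i\le k:\beta_i\ne0\}$. We write $M+i$ and $M-i$ for adding and deleting a regressor. The residual sum of squares of $M$ is $R_M$, and
$$
\mathcal B_M=R_M/R_\emptyset,\qquad \Delta_i(M)=(R_M-R_{M+i})/\sigma^2 .
$$

The symbol $\mathbb P$ denotes the joint law of $(y,M)$ when $y$ is drawn from the true model and $M$ from the posterior. Thus $\mathbb P(i\in M)=E\Pr(i\in M\mid y)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Positive constants $c,C$ may change from line to line.

We use two design conditions.

**(D1)** The eigenvalues of $G$ lie in $[1/\Lambda,\Lambda]$ for a fixed $\Lambda$.

**(D2)** Condition (D1) holds, and $\|G-\Gamma_{[k]}\|_\infty\to0$. Here $\Gamma_{[k]}$ is the leading block of a fixed infinite symmetric matrix $\Gamma$ with spectrum in $[1/\Lambda,\Lambda]$.

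### 1.2 Summary

Section 2 defines local consistency and Section 3 describes the procedures. Section 4 gives the lower bound. Section 5 gives the sharp design condition for the procedures of MGC, and constructs a model prior that needs only (D1). Section 6 collects the conclusions. The longer proofs are in the Appendices.

## 2. Local Posterior Model Consistency

**Definition.** A procedure is *locally consistent* at $\beta$ if, for every fixed $i$,
$$
\lim_{n\to\infty}\mathbb P(i\in M)=\begin{cases}1,&\beta_i\neq0,\\0,&\beta_i=0.\end{cases}
$$

Equivalently, $\Pr(M\cap[L]=M_t\cap[L]\mid y)\to1$ in probability for every fixed $L$. Posterior model consistency, that is, $\Pr(M_t\mid y)\to1$, implies local consistency. A negative result for the local notion is therefore the stronger one.

Local consistency is always attainable under (D1) with $k\le n-2$. Select $i$ when its $t$-statistic in the full model exceeds $c_n$ in absolute value, where $c_n\to\infty$ and $c_n=o(\sqrt n)$. The statistic is bounded in probability if $\beta_i=0$, and is at least of order $\sqrt n$ otherwise. The failures below are thus not due to lack of information.

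## 3. Priors and Bayes Factors for Variable Selection

### 3.1 Priors for Model Parameters

Under a mixture of $g$-priors (Liang et al., 2008), the Bayes factor of a model of dimension $j$ against the null model is
$$
B_M=\int\Phi_j(g,\mathcal B_M)\,\nu_j(dg),\qquad
\Phi_j(g,\mathcal B)=\frac{(1+g)^{(n-j-1)/2}}{(1+g\mathcal B)^{(n-1)/2}}.\tag{1}
$$
The three Bayes factors of MGC correspond to the following choices of $\nu_j$.

- For $B^{g=n}$, it is the point mass at $n$.
- For $B^{\rm Mix}$, it has density proportional to $g^{-3/2}e^{-n/(2g)}$.
- For the intrinsic Bayes factor $B^{\rm IP}$, it is the law of $n/\{(j+2)\sin^2\varphi\}$, with $\varphi$ uniform on $(0,\pi/2)$.

The last representation follows by substitution in formula (4) of MGC; see also Womack, León-Novelo and Casella (2014).

### 3.2 Priors for Models

A model prior is *exchangeable* if $\pi(M)$ depends only on $j=|M|$. The Bernoulli prior $\theta^j(1-\theta)^{k-j}$, with $\theta\in(0,1)$ fixed, is exchangeable. So is the hierarchical uniform prior $\pi^{\rm HU}(M)=\{(k+1)\binom kj\}^{-1}$. These two priors and the three Bayes factors give the *six procedures*.

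Our lower bound covers a much larger class. A *size-and-fit procedure* is one for which
$$
\Pr(M\mid y)\propto W_{|M|}(R_M;\bar y,R_\emptyset).\tag{2}
$$
Each $W_j$ is measurable, finite, nonnegative and nonincreasing in its first argument, and the weights do not all vanish. The $W_j$ may depend on $n$ and on the design.

This class contains (1) for arbitrary $\nu_j$, combined with any exchangeable model prior. In particular it contains all mixtures of Bernoulli priors, the complexity priors of Castillo et al. (2015) and the matryoshka doll prior of Womack, Taylor-Rodríguez and Fuentes (2025). It also contains the model weights given by AIC and BIC.

### 3.3 Adding or Deleting One Regressor

Put $g_j=n$ for $B^{g=n}$, and $g_j=n/(j+3)$ for $B^{\rm Mix}$ and $B^{\rm IP}$. In the next two lemmas $\beta$ may vary with $n$ within a fixed ball of $\ell^2$. The constants depend on $\beta$ only through that ball.

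**Lemma 1.** *Assume (D1) and $k=O(n^b)$, $b<1$. For each of the three Bayes factors there are $c,C>0$ and $\epsilon_n\to0$ such that, with probability tending to one,*
$$
c\,g_{|M|}^{-1/2}e^{c\Delta_i(M)}\le\frac{B_{M+i}}{B_M}\le C\,g_{|M|}^{-1/2}e^{(1+\epsilon_n)\Delta_i(M)/2}\tag{3}
$$
*simultaneously for all $M$ and all $i\notin M$.*

*Proof.* See Appendix A. ∎

Let $\hat\beta$ be the least squares estimate in the full model. Let $\hat\beta^M$ be the estimate in $M$, completed with zeros. Put
$$
e=\hat\beta-\hat\beta^M,\qquad r=Ge=X'(y-X\hat\beta^M)/n .
$$
Then $r_l=0$ for $l\in M$, and $e_l=\hat\beta_l$ for $l\notin M$. Under (D1), $\hat\beta_l-\beta_l=O_P(n^{-1/2})$ for each fixed $l$.

The next lemma compares neighboring models, a device used by Yang et al. (2016).

**Lemma 2.** *In the setting of Lemma 1, suppose that $\pi$ is positive and that $\pi(M+l)/\pi(M)\ge e^{-\lambda_l}$ for all $l\notin M$, where $\lambda_l\ge\log n$.*

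*(i) With $\mathbb P$-probability tending to one, $nr_l^2\le C\lambda_l$ for all $l\le k$.*

*(ii) If $\sum_{l\le k}\lambda_l=o(n)$, then $\mathbb P(i\in M)\to1$ for each fixed $i$ with $\liminf_n|\beta_i|>0$.*

*(iii) For every $i$ and $z\ge0$,*
$$
\mathbb P\{i\in M,\ \Lambda n(\hat\beta_i^M)^2\le\sigma^2z\}\le Ce^z\max_{A\not\ni i}\frac{\pi(A+i)}{\pi(A)\,g_{|A|}^{1/2}}+o(1).
$$

*Proof.* The residual of any column on any set of other columns has squared norm in $[n/\Lambda,n\Lambda]$. Hence
$$
\sigma^2\Delta_l(M)\ge nr_l^2/\Lambda\quad(l\notin M),\qquad
\sigma^2\Delta_i(M-i)\le\Lambda n(\hat\beta^M_i)^2\quad(i\in M).
$$

The map $M\mapsto M+l$ is injective. On the event (3), therefore,
$$
\Pr\{l\notin M,\ \Delta_l(M)\ge C'\lambda_l\mid y\}\le Cn^{1/2}e^{(1-cC')\lambda_l}\le n^{-2}
$$
for a large constant $C'$. Summing over $l$ gives (i).

For (ii), part (i) gives $\|e\|_2\le\Lambda\|r\|_2=o_P(1)$, whereas $i\notin M$ forces $\|e\|_2\ge|\hat\beta_i|$. Part (iii) follows from the injection $M\mapsto M-i$ and the upper bound in (3). ∎

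For the Bernoulli and hierarchical uniform priors we may take $\lambda_l=\log n$ when $n$ is large.

## 4. A Lower Bound for All Exchangeable Model Priors

Let $\rho_i>0$ for $i\ge2$, with $\varrho^2=\sum_i\rho_i^2\le1/4$. Consider a design with
$$
G_{ii}=1,\qquad G_{1i}=G_{i1}=\rho_i\quad(i\ge2),\qquad G_{il}=0\quad\text{otherwise}.\tag{4}
$$
Its eigenvalues lie in $[1-\varrho,1+\varrho]$. Let $\beta\in\ell^2$ have $\beta_1=0$ and $\beta_i>0$ for $i\ge2$. Define
$$
J(a)=\{i\ge2:a<\beta_i/\sigma\le2a\},\qquad K(a)=|J(a)|\min_{i\in J(a)}\rho_i,
$$
with $K(a)=0$ if $J(a)$ is empty. Thus $K(a)$ measures the total correlation of $x_1$ with the regressors whose effects are of size $a$.

**Theorem 1.** *For the design (4) and such a $\beta$, suppose that $K(a)\to\infty$ as $a\downarrow0$. Suppose also that, for large $n$, $k\le n-3$ and $\beta_i/\sigma\le1/(4\sqrt n)$ for all $i>k$. Then*
$$
\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \sup_W\ \mathbb P\big(M\cap[L]=M_t\cap[L]\big)=0,\tag{5}
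$$
*where the supremum is over all size-and-fit procedures.*

*In particular, no such procedure is locally consistent at $\beta$. If it satisfies $\mathbb P(i\in M)\to1$ for every fixed $i\ge2$, then also $\mathbb P(1\in M)\to1$, although $\beta_1=0$.*

*Proof.* See Appendix B. ∎

**Example 1.** Take $\beta_i=\sigma\exp(-i^{1/3})$ and $\rho_i=c\,i^{-3/5}$ for $i\ge2$. The set $J(a)$ has order $\log^2(1/a)$ elements, all of order $\log^3(1/a)$. Hence $K(a)\asymp\log^{1/5}(1/a)$, and Theorem 1 applies whenever
$$
(\log n)^3\le k\le n-3 .
$$
A small $c$ makes the condition number as close to one as we wish. The coefficients decay faster than any power, and only $O(\log^3n)$ of them exceed $\sigma/n$.

**Example 2.** For $\beta_i=\sigma/i$ and $\rho_i=c\,i^{-2/3}$ we have $K(a)\asymp a^{-1/3}$. The theorem applies for $4\sqrt n\le k\le n-3$.

The supremum in (5) is taken for each $n$, so the priors may be tuned with full knowledge of $\beta$, $\sigma$ and the design. The bound also covers the highest probability model, with ties broken at random. To see this, replace $W_j$ by $W_j^p$ and let $p\to\infty$ for fixed $n$.

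The reason why tuning cannot help is as follows. Wherever a procedure stops including regressors, those it leaves out make $x_1$ look more useful than the last ones it put in. Exchanging one of the latter for $x_1$ improves the fit and leaves the dimension unchanged.

## 5. Local Consistency for $k=O(n^b)$ and $b<1$

### 5.1 Summable Correlations

**Theorem 2.** *Assume (D2), $k=O(n^b)$ and*
$$
\sum_{d\ge0}\ \sup_i|\Gamma_{i,i+d}|<\infty .\tag{6}
$$
*Local consistency holds at every $\beta\in\ell^2$ in each of the following cases:*

*(i) the Bernoulli prior with any of the three Bayes factors, for $b<1$;*

*(ii) $\pi^{\rm HU}$ with $B^{g=n}$, for $b<1/2$;*

*(iii) $\pi^{\rm HU}$ with $B^{\rm Mix}$ or $B^{\rm IP}$, for $b<1/3$.*

*The exponents in (ii) and (iii) are sharp. Let $G=I$, $\beta_1=0$, $\beta_i=\sigma/(\sqrt i\log i)$ for $i\ge2$, and $k\asymp n^b$. Then $\liminf_n\mathbb P(1\in M)>0$ if $1/2\le b<1$ in case (ii), and if $1/3\le b<1$ in case (iii).*

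*Proof.* See Appendix C. ∎

The ranking of the two model priors is the reverse of that in MGC. Under $\pi^{\rm HU}$, the prior odds for one more regressor increase with the number already included, a feature stressed by Womack et al. (2025). When the true model is nearly full, these odds are of order $k$.

### 5.2 Nonsummable Correlations

**Theorem 3.** *Assume (D2) and $k=O(n^b)$, and suppose that row $i_0$ of $\Gamma^{-1}$ is not absolutely summable. Use any of the three Bayes factors, either with $\pi^{\rm HU}$ and $b<1$, or with the Bernoulli prior and $b<1/2$. Then*
$$
\limsup_{n\to\infty}\mathbb P(i_0\in M)=1
$$
*for all $\beta$ in a dense $G_\delta$ subset of $\{\beta\in\ell^2:\beta_{i_0}=0\}$.*

*Proof.* See Appendix D. ∎

Inconsistency is thus generic in the sense of Baire category, the sense used by Freedman (1965). For stationary designs, Theorems 2 and 3 meet.

**Corollary 1.** *Assume (D2) with $\Gamma_{il}=\gamma(i-l)$. Here $\gamma$ is the sequence of Fourier coefficients of a spectral density $f$ with $1/\Lambda\le f\le\Lambda$. Let $k=O(n^b)$, $b<1/3$. Each of the six procedures is locally consistent at every $\beta\in\ell^2$ if and only if $\sum_d|\gamma(d)|<\infty$.*

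*Proof.* Sufficiency is Theorem 2. For necessity, Theorem 3 shows that the first column $(a_0,a_1,\dots)$ of $\Gamma^{-1}$ must be absolutely summable. Put $A(\omega)=\sum_{l\ge0}a_le^{\mathrm il\omega}$.

Since $\Gamma a=(1,0,0,\dots)'$, the function $fA$ has Fourier coefficient one at frequency zero and zero at all positive frequencies. Hence $f|A|^2=(fA)\bar A$ has no positive frequencies. Being real, it equals its mean $a_0>0$.

It follows that $|A|^2$ has an absolutely convergent Fourier series and is bounded below by $a_0/\Lambda$. By Wiener's lemma, the Fourier series of $f=a_0/|A|^2$ is also absolutely convergent. ∎

For instance, $\gamma(0)=1$ and $\gamma(d)=c\sin(\pi d/2)/d$ give a spectral density with values $1\pm c\pi/2$. All six procedures then fail, however small $c>0$ is.

### 5.3 An Ordered Model Prior

The obstruction can be removed while keeping the Bayes factors. Fix $b\in(0,1)$. Let the regressors enter the model independently, regressor $i$ having prior odds $e^{-\lambda_i}$, where
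$$
\lambda_i=2\log n+i^{-2}\,n^{\,b+(1-b)/(i+1)} .\tag{7}
$$

**Theorem 4.** *Assume (D1) and $k=O(n^b)$. With the prior (7), each of the three Bayes factors gives local consistency at every $\beta\in\ell^2$. It gives posterior model consistency at every finitely supported $\beta$.*

*Proof.* See Appendix E. ∎

Under (7), the penalty on each fixed regressor eventually exceeds the sum of the penalties on all later ones. It is then too expensive to use that regressor as a substitute for them.

## 6. Concluding Remarks

Table 1 summarizes the results.

**Table 1.** *Local consistency at every $\beta\in\ell^2$. Except in the first row, $k=O(n^b)$.*

| Model prior | Bayes factor | Design | Conclusion |
|---|---|---|---|
| Any exchangeable | Any of the form (1) | Example 1 | Fails for $(\log n)^3\le k\le n-3$ |
| Bernoulli | All three | (D2) and (6) | Holds for $b<1$ |
| $\pi^{\rm HU}$ | $B^{g=n}$ | (D2) and (6) | Holds for $b<1/2$ (sharp) |
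| $\pi^{\rm HU}$ | $B^{\rm Mix}$, $B^{\rm IP}$ | (D2) and (6) | Holds for $b<1/3$ (sharp) |
| Bernoulli | All three | (D2), a row of $\Gamma^{-1}$ not summable | Fails for $b<1/2$ |
| $\pi^{\rm HU}$ | All three | (D2), a row of $\Gamma^{-1}$ not summable | Fails for $b<1$ |
| Ordered, (7) | All three | (D1) | Holds for $b<1$ |

MGC found that mixing Bernoulli priors repairs an inconsistency that arises for finite true models. No such mixture repairs the inconsistency of Theorem 1, nor does any mixing over $g$. Within the Bayes factors (1), one must either restrict the correlations or give up exchangeability.

Some questions remain. The class (2) does not in general contain priors under which the coefficients are independent. Theorems 2–4 do not treat $b=1$, and Theorem 3 does not treat the Bernoulli prior with $b\ge1/2$. The prior (7) shows what is possible, but its penalties are too large to recommend for moderate samples.

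## Appendix A: Proof of Lemma 1

Since $k=o(n)$, with probability tending to one we have
$$
(1-o(1))\,n\sigma^2\le R_{[k]}\le R_\emptyset\le Cn\sigma^2 .\tag{8}
$$
Then all $\mathcal B_M$ lie in $[\kappa,1]$ for a constant $\kappa>0$. For $\mathcal B$ in this interval,
$$
\frac{\partial\log\Phi_j}{\partial\log g}=-\frac j2\,\frac g{1+g}+\frac{n-1}2\Big(\frac1{1+g\mathcal B}-\frac1{1+g}\Big).\tag{9}
$$
This is at least $-j/2$. For $g\ge1$ it is at most $-j/4+n/(2\kappa g)$.

We claim that the probability measure proportional to $\Phi_j(g,\mathcal B)\nu_j(dg)$ gives mass at least $1/2$ to $[g_j/C_0,\,C_0g_j]$, for a constant $C_0$. This is trivial for $g=n$. In the other two cases, let $\ell$ be the logarithm of the density of $\log g$ under this measure.

For $B^{\rm Mix}$, the prior contributes $-1/2+n/(2g)$ to $\ell'$. For $B^{\rm IP}$, the density of $\log g$ under the prior is proportional to $\{(j+2)g/n-1\}^{-1/2}$, which contributes at most $-1/2$. In both cases, for $g\ge12g_j/\kappa$,
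$$
\ell'\le-\frac j4-\frac12+\frac n{\kappa g}\le-\frac14 .
$$
For $g\le g_j$ we have $\ell'\ge1$ in the first case, and there is no mass in the second. So both tails of $\log(g/g_j)$ decay exponentially, uniformly in $j$ and $\mathcal B$. This proves the claim.

Now let $|M|=j$ and $I=[g_j/(2C_0),\,2C_0g_j]$. The claim gives
$$
B_M\asymp\int_I\Phi_j(g,\mathcal B_M)\,\nu_j(dg),\qquad
B_{M+i}\asymp\int_I\Phi_{j+1}(g,\mathcal B_{M+i})\,\nu_j(dg).
$$
For $B^{\rm IP}$, the second relation uses that $\nu_{j+1}$ is the image of $\nu_j$ under $g\mapsto g(j+2)/(j+3)$. Since (9) is $O(j+3)$ for $g\asymp g_j$, this rescaling changes $\log\Phi_{j+1}$ by $O(1)$.

The ratio of the two integrands is
$$
(1+g)^{-1/2}\Big(\frac{1+g\mathcal B_M}{1+g\mathcal B_{M+i}}\Big)^{(n-1)/2}.
$$
On $I$ we have $1+g\asymp g_j$ and, for large $n$, $g\mathcal B_{M+i}\ge1$. The fraction therefore lies between $D^{1/2}$ and $D$, where $D=R_M/R_{M+i}$. Finally, $1-1/D\le\log D\le D-1$ and (8) give
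$$
c\,\Delta_i(M)\le(n-1)\log D\le(1+o(1))\,\Delta_i(M).
$$
This proves (3). ∎

## Appendix B: Proof of Theorem 1

We may take $\sigma=1$. Throughout, $A\subset\{2,\dots,k\}$ is a model without $x_1$, and $A^c$ is its complement in $\{2,\dots,k\}$.

**1. An exchange that improves the fit.** The vectors $q_i=x_i/\sqrt n$, $i\ge2$, are orthonormal. Write
$$
x_1/\sqrt n=sq_1+\sum_{i=2}^k\rho_iq_i,
$$
where $q_1$ is a unit vector orthogonal to the others. Then $s^2=1-\sum_{i=2}^k\rho_i^2\ge3/4$. Put
$$
u_i=q_i'y\sim N(\mu_i,1),\quad \mu_i=\sqrt n\,\beta_i,\qquad
v=q_1'y\sim N(0,1),\qquad Q=v^2+R_{[k]}\sim\chi^2_{n-k}.
$$
The variables $\bar y,u_2,\dots,u_k$ and the pair $(v,Q)$ are independent.

The residual of $x_1/\sqrt n$ on $A$ has norm at most one. Its inner product with $y$ is
$$
Z(A)=sv+\sum_{i\in A^c}\rho_iu_i .
$$
Therefore
$$
R_A=Q+\sum_{i\in A^c}u_i^2,\qquad R_{A+1}\le R_A-Z(A)^2 .
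$$
If $i\in A$ and $|u_i|\le|Z(A)|/2$, then $\rho_i\le1/2$ gives
$$
R_{A-i+1}\le R_A+u_i^2-\{Z(A)+\rho_iu_i\}^2\le R_A .
$$
The two models have the same dimension, so by (2),
$$
\Pr(A\mid y)\le\Pr(A-i+1\mid y).\tag{10}
$$

**2. The omitted effects do not cancel.** Let $\mathcal G$ be the $\sigma$-field generated by $\bar y$, $Q$ and $|u_2|,\dots,|u_k|$. Define
$$
h_i=E(u_i\mid\mathcal G)=|u_i|\tanh(\mu_i|u_i|)\in[0,|u_i|],\qquad
m(A)=1+\sum_{i\in A^c}\rho_ih_i .
$$
We show that for every $\delta>0$ there is $\eta\in(0,1/2)$, independent of $n$ and $W$, such that
$$
E\sum_{A:\,|Z(A)|<\eta\,m(A)}\Pr(A\mid y)\le\delta .\tag{11}
$$

Let $P_0$ be the posterior conditioned on $1\notin M$; if that event has posterior probability zero, let $P_0$ be the point mass at $\emptyset$. Then $\Pr(A\mid y)\le P_0(A)$. Moreover $P_0$ is $\mathcal G$-measurable, because $R_A$ and $R_\emptyset$ are.

Draw $A$ from $P_0$. Given $(\mathcal G,A)$, the signs of the $u_i$ and the variable $v$ are independent, with the same laws as given $\mathcal G$. Hence
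$$
E\{Z(A)-m(A)+1\}^2\le s^2+\sum_{i=2}^k\rho_i^2\,E\operatorname{Var}(u_i\mid\mathcal G)\le1 .
$$
So $m(A)\le|Z(A)|+1+T$, except with probability at most $T^{-2}$.

Given $\mathcal G$, the variable $v/\sqrt Q$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^d$, where $d=n-k\ge3$. Thus $v$ has conditional density at most $\sqrt{d/Q}$. Since $E(d/Q)\le3$, we get $P(|Z(A)|\le\epsilon)\le4\epsilon$.

Outside these two exceptional events, $m(A)\le\{1+(1+T)/\epsilon\}|Z(A)|$. Taking $T$ large and $\epsilon$ small proves (11).

**3. Candidates for exchange at every scale.** Fix $a_0>0$, let $n\ge a_0^{-2}$, and put $K_0=\inf_{a\le a_0}K(a)$. Then $K_0\to\infty$ as $a_0\downarrow0$. In Steps 3–5, the constants $p,c,C$ depend only on $\eta$.

Call $x$ *admissible* if it is an integer power of two and $\eta/4<x\le a_0\sqrt n$. For such $x$ define
$$
J_x=\Big\{i\ge2:\frac{x\vee1}4<\mu_i\le\frac{x\vee1}2\Big\},\qquad
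\rho_x=\min_{i\in J_x}\rho_i,\qquad
I_x=\{i\in J_x:x/8\le|u_i|\le x\}.
$$
The hypotheses give $J_x\subset\{2,\dots,k\}$ and $|J_x|\rho_x\ge K_0$. For $i\in I_x$,
$$
h_i\ge(x/8)\tanh(\eta/128)=cx .
$$

Each $i\in J_x$ belongs to $I_x$ independently, with probability at least some $p>0$. For $x\ge1$ it suffices that $0\le u_i-\mu_i\le1/2$. For $x<1$, the density of $u_i$ is bounded below on $[x/8,x]$. By Chebyshev's inequality,
$$
P\big(|I_x|<p|J_x|/2\big)\le\frac4{p|J_x|}\le\frac4{pK_0^2}\sum_{i\in J_x}\rho_i^2 .
$$
The sets $J_x$ with $x\ge1$ are disjoint, and at most $\log_2(4/\eta)$ admissible values are below one. Hence the event
$$
\mathcal E=\{|I_x|\ge p|J_x|/2\text{ for all admissible }x\}
$$
has probability at least $1-C/K_0^2$.

For every $A$ we have $cx\rho_x|I_x\setminus A|\le m(A)$. On $\mathcal E$ we also have $1/\rho_x\le2|I_x|/(pK_0)$. Thus, on $\mathcal E$, for admissible $x$,
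$$
m(A)\le5x/\eta\quad\Longrightarrow\quad|I_x\setminus A|\le\psi|I_x|,\qquad
\psi=\frac{10}{c\eta pK_0}.\tag{12}
$$
Take $a_0$ so small that $\psi\le1/2$.

**4. Counting the exchanges.** Work on $\mathcal E$. Call $A$ *regular* if $|Z(A)|\ge\eta\,m(A)$ and $m(A)\le a_0\sqrt n$.

For regular $A$, let $x$ be the power of two in $(\eta\,m(A)/4,\ \eta\,m(A)/2]$. It is admissible, and (12) gives $|I_x\cap A|\ge|I_x|/2$. Every $i\in I_x\cap A$ satisfies $|u_i|\le x\le|Z(A)|/2$. So by (10),
$$
\Pr(A\mid y)\le\frac2{|I_x|}\sum_{i\in I_x\cap A}\Pr(A-i+1\mid y).\tag{13}
$$

Sum (13) over regular $A$, and consider the terms with $A-i$ equal to a given $A'$. In each such term $m(A')=m(A)+\rho_ih_i\le m(A)+x/2$, so
$$
2x/\eta\le m(A')\le5x/\eta .
$$
This leaves at most two values of $x$. For each of them, (12) applied to $A'$ leaves at most $\psi|I_x|$ choices of $i\in I_x\setminus A'$. The pair $(A',i)$ determines $A$. Consequently,
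$$
\sum_{A\text{ regular}}\Pr(A\mid y)\le4\psi\sum_{A'}\Pr(A'+1\mid y)\le4\psi .\tag{14}
$$

**5. Conclusion.** Put $\varrho_L^2=\sum_{i>L}\rho_i^2$. Every $A\supset\{2,\dots,L\}$ satisfies
$$
m(A)\le1+\sum_{L<i\le k}\rho_i|u_i| .
$$
The right side does not depend on $A$. By the Cauchy–Schwarz inequality, its mean is at most $1+\varrho_L\sqrt{n(\|\beta\|_2^2+1)}$. Combining Markov's inequality with (11) and (14),
$$
\mathbb P\big(1\notin M,\ \{2,\dots,L\}\subset M\big)\le\delta+\frac C{K_0^2}+4\psi+\frac{n^{-1/2}+\varrho_L\sqrt{\|\beta\|_2^2+1}}{a_0}.
$$
This bound does not involve $W$. Let $n\to\infty$, then $L\to\infty$, then $a_0\downarrow0$, and finally $\delta\downarrow0$. This proves (5).

The last assertion of the theorem follows from
$$
\mathbb P(1\notin M)\le\mathbb P\big(1\notin M,\ \{2,\dots,L\}\subset M\big)+\sum_{i=2}^L\mathbb P(i\notin M).\qquad∎
$$

## Appendix C: Proof of Theorem 2

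**1. Uniform decay of inverses.** We use the following form of Wiener's lemma (Gohberg, Kaashoek and Woerdeman, 1989; Baskakov, 1990; Sjöstrand, 1995).

> If a matrix $A=(A_{il})_{i,l\in\mathbb Z}$ satisfies $\sum_{d\in\mathbb Z}\sup_i|A_{i,i+d}|<\infty$ and is invertible on $\ell^2(\mathbb Z)$, then $A^{-1}$ satisfies the same summability condition.

Translate the countably many finite sets $M\subset\mathbb N$ to disjoint positions in $\mathbb Z$. Let $A$ equal the principal submatrix $\Gamma_M$ on the translate of each $M$, and the identity elsewhere. By (D2) and (6), the result applies to $A$. Hence there is one summable sequence $v$ with
$$
|(\Gamma_M^{-1})_{il}|\le v(i-l)\qquad\text{for all finite }M\text{ and all }i,l\in M .
$$
Convolving with the summable bound in (6), we obtain a summable sequence $w$ with $|(\Gamma_M^{-1}\Gamma_{M,M^c})_{il}|\le w(i-l)$. Here $M^c=[k]\setminus M$.

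By (D2) and the Neumann series,
$$
\|G^{-1}\|_\infty=O(1),\qquad
\max_{M\subset[k]}\big\|G_M^{-1}G_{M,M^c}-\Gamma_M^{-1}\Gamma_{M,M^c}\big\|_\infty\to0 .\tag{15}
$$

**2. Consistency.** By Lemma 2(ii), each fixed regressor with nonzero coefficient is included with $\mathbb P$-probability tending to one. Put $\tau=\sqrt{(\log n)/n}$. By Lemma 2(i) and (15),
$$
\|e\|_\infty\le\|G^{-1}\|_\infty\|r\|_\infty\le C\tau
$$
with $\mathbb P$-probability tending to one.

Fix $i$ with $\beta_i=0$, and suppose that $i\in M$. Since $r_M=0$, we have $e_M=-G_M^{-1}G_{M,M^c}e_{M^c}$. As $\hat\beta^M_i=\hat\beta_i-e_i$, it follows that for each fixed $L$,
$$
|\hat\beta^M_i|\le|\hat\beta_i|+C\max_{l\le L,\ l\notin M}|\hat\beta_l|+C\tau\Big\{\sum_{l>L}w(i-l)+o(1)\Big\}.
$$
With probability tending to one, every $l\le L$ outside $M$ has $\beta_l=0$. The first two terms are therefore $O_P(n^{-1/2})=o_P(\tau)$. Since $L$ is arbitrary, $n(\hat\beta_i^M)^2=o_P(\log n)$ on the event $\{i\in M\}$.

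The prior odds for adding a regressor are constant for the Bernoulli prior. For $\pi^{\rm HU}$ they equal $(j+1)/(k-j)\le k$. So the maximum in Lemma 2(iii) is $O(\sqrt{k/n})$ in case (i), $O(k/\sqrt n)$ in case (ii) and $O(k^{3/2}/\sqrt n)$ in case (iii). In each case it is $O(n^{-\zeta})$ for some $\zeta>0$. Taking $z=(\zeta/2)\log n$ gives $\mathbb P(i\in M)\to0$.

**3. Sharpness.** In the stated example, $r_l=\hat\beta_l$ for $l\notin M$. With probability tending to one,
$$
\min_{2\le l\le k}n\hat\beta_l^2\ge c\,n^{1-b}/\log^2n .
$$
By Lemma 2(i), the posterior concentrates on the two models $[k]-1$ and $[k]$. By (3), the posterior odds of the second against the first are at least $c\,k\,g_{k-1}^{-1/2}$. This is bounded away from zero in the stated ranges of $b$. ∎

## Appendix D: Proof of Theorem 3

To simplify notation, take $\sigma=1$ and $i_0=1$, and put $\mathcal H=\{\beta\in\ell^2:\beta_1=0\}$. For fixed $n$, the map $\beta\mapsto\mathbb P_\beta(1\in M)$ is continuous. Hence each set
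$$
U_N=\{\beta\in\mathcal H:\mathbb P_\beta(1\in M)>1-1/N\text{ for some }n\ge N\}
$$
is open. By Baire's theorem it suffices to show that each $U_N$ is dense. For this we take a finitely supported $\beta^\circ\in\mathcal H$, and construct $\beta^{(n)}\in\mathcal H$ with
$$
\beta^{(n)}\to\beta^\circ,\qquad \mathbb P_{\beta^{(n)}}(1\in M)\to1 .
$$

**1. The perturbation.** Let $S$ be the support of $\beta^\circ$, and put $T=S+1$ and $s=|T|$. Let $c,C$ be the constants of Lemma 1 for the ball of radius $\|\beta^\circ\|_2+1$. We will choose first a small $\eta\le\min(c,1/3)$ and then a large $K$.

The first row of $\Gamma^{-1}$ is not summable. So there is a finitely supported $z$ with $\|z\|_\infty\le1$ such that $u=\Gamma^{-1}z\in\ell^2$ has $u_1=K$. Let $\delta_1$ be the first unit vector, and put
$$
\beta^{(n)}=\beta^\circ+a(K\delta_1-u),\qquad
a=\epsilon\sqrt{\frac{\log n}n},\qquad
\epsilon^2=\frac{\eta^2}{4\Lambda(1+\eta)} .
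$$
Then $\beta^{(n)}\in\mathcal H$ and $\beta^{(n)}\to\beta^\circ$. Let $u^k$ be the truncation of $u$ to its first $k$ coordinates. For large $n$,
$$
\|Gu^k\|_\infty\le1+\Lambda\|u-u^k\|_2+\|G-\Gamma_{[k]}\|_\infty\|u\|_\infty\le2 .
$$
The data can be written as
$$
y=\beta_0\mathbf 1_n+X\beta^\circ+aKx_1+\tilde\xi,\qquad\tilde\xi=\xi-aXu^k .
$$
They thus look like data in which $x_1$ has coefficient $aK$, with an error that has small covariance with every regressor.

By Lemma 2(ii), $\mathbb P(S\subset M)\to1$. It remains to show that $\sum_{M\supset T}\Pr(M-1\mid y)\to0$ in probability.

**2. A bound for each model.** Let $M\supset T$ have $s+m$ elements, and let $H_M$ be the projection on the span of its columns. Put
$$
V_M=\|H_M\tilde\xi\|^2,\qquad\chi_M=\|H_M\xi\|^2\sim\chi^2_{s+m}.
$$
We have
$$
\|aH_MXu^k\|^2=na^2(Gu^k)_M'G_M^{-1}(Gu^k)_M\le4\Lambda\epsilon^2(s+m)\log n .
$$
By Young's inequality and the choice of $\epsilon$,
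$$
V_M\le(1+\eta)\chi_M+\eta(s+m)\log n .\tag{16}
$$

Since $R_T-R_M\le V_M$, multiplying (3) along a chain from $T$ to $M$ gives
$$
\frac{B_M}{B_T}\le C^m\Big(\prod_{j=s}^{s+m-1}g_j^{-1/2}\Big)e^{(1+\eta)V_M/2}.
$$

Next, $\Delta_1(M-1)^{1/2}=\|(H_M-H_{M-1})y\|\ge aK\sqrt{n/\Lambda}-V_M^{1/2}$. Hence
$$
\Delta_1(M-1)\ge\frac{\epsilon^2K^2}{2\Lambda}\log n-V_M .
$$
The lower bound in (3), with $\eta\le c$, also gives
$$
\Pr(M-1\mid y)\le n^2e^{-\eta\Delta_1(M-1)}\Pr(M\mid y).
$$

Combine these bounds with (16). Use $\Pr(T\mid y)\le1$ and $(1+3\eta)(1+\eta)\le1+5\eta$. On the event (3) we obtain
$$
\Pr(M-1\mid y)\le n^{\,2+s-\eta\epsilon^2K^2/(2\Lambda)}\,Y_M,\tag{17}
$$
where
$$
Y_M=\frac{\pi(M)}{\pi(T)}\,(Cn^\eta)^m\Big(\prod_{j=s}^{s+m-1}g_j^{-1/2}\Big)e^{(1+5\eta)\chi_M/2}.
$$

**3. Summation.** Put $q=1/(1+6\eta)<1$. Then $E(\sum_M Y_M)^q\le\sum_M EY_M^q$, and
$$
Ee^{q(1+5\eta)\chi_M/2}=C_\eta^{\,s+m}
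$$
for a finite constant $C_\eta$. There are $N_m=\binom{k-s}m$ models with a given $m$. The constants below may depend on $\eta$, $s$ and $\theta$.

For the Bernoulli prior, use
$$
N_m\le k^m/m!,\qquad\prod_{j=s}^{s+m-1}g_j^{-1/2}\le\{(s+3)/n\}^{m/2}(m!)^{1/2}.
$$
The models with a given $m$ contribute at most $C\{Cn^{\,b-q(1/2-\eta)}\}^m$ to $\sum_M EY_M^q$.

For $\pi^{\rm HU}$, we have $N_m\,\pi(M)/\pi(T)=\binom{s+m}m\le2^{s+m}$. Therefore
$$
N_m\{\pi(M)/\pi(T)\}^q\le k^{(1-q)m}2^{s+m}.
$$
Also $g_j\ge n/(k+3)$. The contribution is at most $C\{Cn^{\,b(1-q)-q((1-b)/2-\eta)}\}^m$.

For small $\eta$, the exponent of $n$ is negative in the first case when $b<1/2$, and in the second case when $b<1$. Fix such an $\eta$. Then $\sum_MY_M=O_P(1)$. Finally, choose $K$ so large that the exponent in (17) is negative. ∎

## Appendix E: Proof of Theorem 4

For each fixed $i$, the penalties (7) satisfy
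$$
\sum_{l\le k}\lambda_l=o(n),\qquad
\sum_{i<l\le k}\lambda_l\le2k\log n+2n^{\,b+(1-b)/(i+2)}=o(\lambda_i).
$$
By Lemma 2(ii), each fixed regressor with nonzero coefficient is included with probability tending to one.

Fix $i$ with $\beta_i=0$, and suppose that $i\in M$. Then
$$
\|e\|_2^2/\Lambda\le e'r=\sum_{l<i,\ l\notin M}\hat\beta_lr_l+\sum_{l>i}e_lr_l .
$$
With probability tending to one, all indices in the first sum have $\beta_l=0$. That sum is then $O_P(n^{-1/2})\|e\|_2$, because $\|r\|_2\le\Lambda\|e\|_2$. By Lemma 2(i), the second sum is at most $\|e\|_2(C\sum_{l>i}\lambda_l/n)^{1/2}$.

Hence $n\|e\|_2^2=o_P(\lambda_i)$, and so $n(\hat\beta^M_i)^2=o_P(\lambda_i)$, on the event $\{i\in M\}$. Lemma 2(iii) with $z=\lambda_i/2$ gives
$$
\mathbb P(i\in M)\le Ce^{-\lambda_i/2}+o(1)\to0 .
$$

Now let $\beta$ have finite support $S$. We know that $\mathbb P(S\subset M)\to1$. For $M\supset S$ with $m$ additional regressors, $\chi_M=(R_S-R_M)/\sigma^2$ has the $\chi^2_m$ distribution. By (3) and $\lambda_l\ge2\log n$,
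$$
\frac{\Pr(M\mid y)}{\Pr(S\mid y)}\le(Cn^{-2})^me^{3\chi_M/4}.
$$
Since $Ee^{3\chi_M/8}=2^m$, the square root of the sum of these bounds over $M\supsetneq S$ has mean at most $(1+C/n)^k-1$. This tends to zero, so $\Pr(S\mid y)\to1$ in probability. ∎
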